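# Downward sets, symmetric solutions and a dichotomy for monotonic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of global optimization problems with variables in $[0,1]$, each class being generated by finitely many continuous functions. A problem consists in minimizing a weighted sum of some of these functions, subject to upper bounds with arbitrary right hand sides on others, to bounds on the variables and to comparisons $x_i\leqslant x_j$. No smoothness, piecewise linearity or translation invariance is assumed. We prove a dichotomy. If every feasible problem of the class with a symmetry of order three has a symmetric optimal solution, then linear programming finds the optimal value in polynomial time, up to any fixed error $\varepsilon>0$ in the normalized objective and in the right hand sides. Otherwise this task is NP-hard for some $\varepsilon>0$. The first case is characterized by a Jensen inequality for increasing cyclic means. For monotonic problems, which have increasing objective terms and downward or upward constraint sets, the dichotomy holds also without comparisons.

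**Key words:** Abstract convexity; Cyclic mean; Downward set; Linear relaxation; Monotonic optimization; Sharp threshold

## 1. Introduction

In convex optimization, duality supplies short proofs that a point is a global minimizer. For non-convex problems one cannot expect such proofs in general, and a basic task of global optimization is to find the structures that provide them. Martínez-Legaz, Rubinov and Singer [19] took this task as the motivation for their theory of *downward* sets, that is, sets $A$ such that $x\in A$ and $y\leqslant x$ imply $y\in A$. They characterized best approximations by a closed downward set in the max-norm, and reduced the computation of the distance to a search on a line.

The general problem of monotonic optimization, as formulated by Tuy [23], involves both downward and *upward* sets (defined by reversing the inequality). Here monotonicity alone is not enough. Constraints of the forms $\min(x_i,x_j,x_k)\leqslant 0$ and $\max(x_i,x_j,x_k)\geqslant 1$ express the NP-complete problem of colouring a hypergraph with two colours. On the other hand, the same constraints with two variables are easy, and so are linear constraints. In this paper we find the boundary between the two kinds of behaviour.

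Let $J=[0,1]$, and let $\mathcal F$ and $\mathcal G$ be finite families of continuous real functions, each defined on some cube $J^k$. For a finite index set $I$, a point $x\in J^I$ and a tuple $S=(i_1,\dots,i_k)\in I^k$, put $x_S=(x_{i_1},\dots,x_{i_k})$. We consider all problems $P$ of the form

$$
\begin{aligned}
&\text{minimize } && v(x)=\sum_j w_j f_j(x_{S_j})\\
&\text{subject to } && g_t(x_{T_t})\leqslant r_t \ \text{ for all } t,\qquad a_i\leqslant x_i\leqslant b_i\ \ (i\in I),\\
& && x_i\leqslant x_{i'}\ \ ((i,i')\in E),
\end{aligned}\tag{1.1}
$$

where $j$ and $t$ run over finite sets, $f_j\in\mathcal F$, $g_t\in\mathcal G$, $w_j\geqslant0$, $[a_i,b_i]\subseteq J$ and $E\subseteq I\times I$. The two families are fixed, and everything else is part of the input. Let $\operatorname{val}P$ be the optimal value, which is $+\infty$ if $P$ is infeasible. Let $P^\varepsilon$ be obtained by replacing each $r_t$ with $r_t+\varepsilon$. When $\sum_j w_j\leqslant1$, we call $\beta\in\mathbb Q\cup\{+\infty\}$ an *$\varepsilon$-value* of $P$ if

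$$
\operatorname{val}P^\varepsilon\leqslant\beta\leqslant\operatorname{val}P+\varepsilon. \tag{1.2}
$$

We shall show that the complexity of finding $\varepsilon$-values is decided by an old question (see [24]): do symmetric problems have symmetric solutions? *If every feasible problem (1.1) with a symmetry of order three has a symmetric optimal solution, then for every $\varepsilon>0$ an $\varepsilon$-value can be found in polynomial time by linear programming. Otherwise, finding an $\varepsilon$-value is NP-hard for some $\varepsilon>0$* (Theorem 5). For monotonic problems this remains true when the comparisons $x_i\leqslant x_{i'}$ are not allowed (Theorem 6).

The first case is a form of abstract convexity (Theorem 4). For systems of inequalities, where $\mathcal F=\emptyset$, it occurs exactly when there is an increasing function $c:J^3\to J$ with $c(t,t,t)=t$ and $c(s,t,u)=c(t,u,s)$ such that

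$$
g(c(x,y,z))\leqslant\max\{g(x),g(y),g(z)\}\qquad(g\in\mathcal G) \tag{1.3}
$$

for all $x,y,z$ in the domain of $g$, where $c$ acts coordinatewise. The arithmetic mean corresponds to convex constraint sets, and the minimum covers the downward sets of [19]. The function $c$ need not be continuous or satisfy any associative law.

For variables with finitely many values, complete classifications are known. They are due to Schaefer [21], Bulatov [9] and Zhuk [25] for feasibility problems, and, in combination with these results, to Kozik and Ochremiak [18] and Kolmogorov, Krokhin and Rolínek [16] for optimization problems. Cyclic operations play a central role there through a theorem of Barto and Kozik [1], whose operations have more arguments than the domain has elements. These results cannot be transferred to (1.1) by restricting the variables to a grid, since this turns even linear programs into integer programs.

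Over the reals and the rationals, Bodirsky, Jonsson and von Oertzen [2] studied semialgebraic extensions of linear programming, and Jonsson and Thapper [14] classified the semilinear constraint families containing addition. Bodirsky and Mamino [3, 4] treated semilinear sets preserved by the maximum or by the median. Closest to our algorithm is the work of Bodirsky, Mamino and Viola [5]. They combine sampling with a linear relaxation for piecewise linear homogeneous costs, under the sufficient condition, taken from the finite case [17], that there are symmetric fractional polymorphisms of all arities. These papers concern exact solution for special kinds of data. Ours concerns approximate solution, and gives a necessary and sufficient condition (if $\mathrm P\neq\mathrm{NP}$) for arbitrary continuous data.

The proof has two main steps. The first shows that on an ordered interval, failure of threefold symmetry forces arbitrary Boolean relations to appear as projections of sets of global minimizers. The second shows that threefold symmetry makes a linear relaxation exact. It rests on the fact, due to Friedgut and Kalai [11] in the Boolean case, that a highly symmetric downward set has measure close to 0 or 1 for most product measures. Sharp thresholds were used for ordered Boolean promise problems by Brakensiek, Guruswami and Sandeep [8]. The idea of steering a solution of a linear program away from critical values appears in [7], and the deletion procedure that we use is the singleton linear relaxation (see [10]).

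Two features of the model matter. The right hand sides $r_t$ are arbitrary, which allows us to absorb rounding errors. Also, for non-monotonic data comparisons must be available. We make no claim about complexity when either feature is absent, or about running time polynomial in $\log(1/\varepsilon)$.

Section 2 contains the definitions and two elementary constructions. The first step of the proof is carried out in Section 3, and the second in Sections 4 and 5. In Section 6 we combine them with a characterization by means. The dichotomy is proved in Section 7. In Section 8 we return to monotonic optimization and best approximation.

## 2. Preliminaries

All cubes carry the coordinatewise order and the max-norm, and the word 'increasing' is used in the weak sense. We adopt the following conventions:

- a tuple $S\in I^k$ may contain repeated indices;
- for $F:J^m\to J$ and $x^1,\dots,x^m\in J^k$, the point $F(x^1,\dots,x^m)\in J^k$ is computed coordinatewise;
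- $F$ *preserves* $A\subseteq J^k$ if this point lies in $A$ whenever $x^1,\dots,x^m\in A$;
- the *shift* of $(u_1,\dots,u_n)$ is $(u_2,\dots,u_n,u_1)$, and a set or function is *cyclic* if it is invariant under the shift;
- $\Delta(Q)$ is the simplex of probability measures on a finite set $Q$, and $\delta_q$ is the unit mass at $q$.

Up to the end of Section 6 we work in a setting more general than (1.1).

DEFINITION 1. A *class* is a pair $(\Gamma,\mathcal F)$, where $\mathcal F$ is any family of continuous real functions on cubes $J^k$, and $\Gamma$ is any family of closed subsets of cubes that contains all closed subintervals of $J$ and the set $\{(s,t)\in J^2:s\leqslant t\}$.

A *problem* $P$ of this class consists of a finite index set $I$, finitely many constraints $x_S\in A$ with $A\in\Gamma$, and an objective $v(x)=\sum_jw_jf_j(x_{S_j})$ to be minimized. The sum is finite, possibly empty, with $f_j\in\mathcal F$ and real $w_j\geqslant0$. The set of optimal solutions is denoted by $\operatorname{Opt}P$.

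For (1.1), the family $\Gamma=\Gamma(\mathcal G)$ consists of the intervals, the comparison and all level sets $\{g\leqslant r\}$ with $g\in\mathcal G$, $r\in\mathbb R$.

DEFINITION 2. A permutation $\pi$ of $I$ is a *symmetry* of $P$ if the map $x\mapsto x\circ\pi$ of $J^I$ leaves both the feasible set and the function $v$ unchanged. A class has the *symmetry property* if, whenever a feasible problem has a symmetry $\pi$ with $\pi^3=\mathrm{id}$, it has an optimal solution $x$ with $x\circ\pi=x$.

DEFINITION 3. A set $R\subseteq J^k$ is *definable* if $R=\{x_S:x\in\operatorname{Opt}P\}$ for some feasible problem $P$ and some tuple $S$. A pair $a<b$ in $J$ is *universal* if, for every $k$, every nonempty subset of $\{a,b\}^k$ is definable.

Definable sets are nonempty and compact, and every nonempty member of $\Gamma$ is definable. The use of sets of minimizers as constraints is familiar from the finite theory (see, e.g., [22]).

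PROPOSITION 1. *Suppose that a finite system of conditions $x_{S_t}\in R_t$, with definable sets $R_t$, has a solution. Then, for each tuple $S$, the set of all $x_S$ with $x$ a solution is definable.*

*Proof.* Let $R_t$ be defined by a problem $P_t$. Take disjoint copies of these problems together with the variables $x_i$, and add the objectives. Using pairs of opposite comparisons, require the distinguished tuple of $P_t$ to equal $x_{S_t}$. We call the result the *glued problem*.

On its feasible set the objective is at least $\sum_t\operatorname{val}P_t$, with equality exactly when every copy is solved optimally. Since the system has a solution, equality is attained. Hence the optimal solutions project onto the solutions of the system. □

PROPOSITION 2. *Suppose that the class has the symmetry property. If a feasible problem has a symmetry $\pi$ with $\pi^{3^h}=\mathrm{id}$, then it has a $\pi$-invariant optimal solution.*

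*Proof.* We use induction on $h$, the case $h=0$ being trivial. Put $\sigma=\pi^{3^{h-1}}$ and identify the variables within each orbit of $\sigma$. Since $\sigma^3=\mathrm{id}$, the new problem has the same optimal value. The permutation $\pi$ induces a symmetry of the new problem whose $3^{h-1}$-th power is the identity, so the induction hypothesis applies. □

## 3. Symmetric problems and two-point sets

Fix a class, and let $\mathcal C$ be the set of all functions $J^m\to J$, $m\geqslant1$, which preserve every definable set. This set contains the coordinate functions and is closed under composition. Its members are increasing and satisfy $F(t,\dots,t)=t$, because they preserve the comparison and the one-point intervals.

The next lemma adapts classical arguments of Post [20] and Geiger [12].

LEMMA 1. *Let $a<b$ and let $\{a,b\}$ be definable. If this pair is not universal, then some member of $\mathcal C$ acts on $\{a,b\}$ as the minimum of two arguments, the maximum of two arguments, or the median of three arguments.*

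*Proof.* Assume that there is no such member. We first show that each $F\in\mathcal C$, with $m$ arguments, agrees on $\{a,b\}^m$ with a coordinate function.

Call $T\subseteq\{1,\dots,m\}$ *winning* if $F$ takes the value $b$ at the point which equals $b$ on $T$ and $a$ elsewhere. Otherwise the value is $a$, and we call $T$ *losing*. The empty set is losing, the whole set is winning, and supersets of winning sets are winning. If a set and its complement were both winning or both losing, identifying the variables within each would produce the maximum or the minimum. So exactly one of them is winning.

Let $T$ be a minimal winning set. If $|T|\geqslant2$, split it into nonempty parts $T_1,T_2$, and let $T_3$ be the complement of $T$. These three sets are losing, so the union of any two is winning. In particular $T_3\neq\emptyset$. Identifying the variables within each part produces the median, contrary to assumption. Thus $T=\{j\}$, and $F$ agrees with the $j$-th coordinate function on $\{a,b\}^m$.

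Now let $K=\{p^1,\dots,p^m\}\subseteq\{a,b\}^k$, and put $u^l=(p^1_l,\dots,p^m_l)$ for $l=1,\dots,k$. Regard the values $F(u)$, $u\in J^m$, as unknowns. Membership of $F$ in $\mathcal C$ is expressed by the conditions

$$
F(x^1,\dots,x^m)\in R\qquad(R\text{ definable},\ x^1,\dots,x^m\in R). \tag{3.1}
$$

Each of them involves finitely many unknowns and determines a closed subset of the compact space $J^{J^m}$. By the first part of the proof, no solution of (3.1) lies in the compact set

$$
\{F:(F(u^1),\dots,F(u^k))\in\{a,b\}^k\setminus K\}.
$$

Hence a finite part of (3.1) already has no solution there. Add to it the conditions $F(u^l)\in\{a,b\}$. Every solution of this finite system satisfies $(F(u^1),\dots,F(u^k))\in K$. The coordinate functions are solutions and give all points of $K$. By Proposition 1, $K$ is definable. Thus the pair is universal, a contradiction. □

PROPOSITION 3. *If the class has no universal pair, then every cyclic definable set $R\subseteq J^3$ contains a point $(t,t,t)$.*

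*Proof.* Choose a triple in $R$ for which the difference between the largest entry $b$ and the smallest entry $a$ is least, and assume that $a<b$. Replace $R$ by $R\cap[a,b]^3$, which is again cyclic and definable. Then

$$
\text{every triple in }R\text{ has both }a\text{ and }b\text{ among its entries.} \tag{3.2}
$$

Up to shifts, each triple therefore has the form $(t,a,b)$ or $(t,b,a)$. If $t\in\{a,b\}$, it has both forms.

*Step 1: the set $\{a,b\}$ is definable.* Suppose first that $R$ contains $(s,a,b)$ and $(t,b,a)$ with $s,t\in(a,b)$. Restrict the first coordinate to the closed interval between $s$ and $t$. By (3.2), the third coordinates of the remaining triples form the set $\{a,b\}$, which is definable by Proposition 1.

Otherwise all triples of $R$ have the same one of the two forms. After interchanging the last two coordinates if necessary, each is of one of the types

$$
(t,a,b),\qquad(b,t,a),\qquad(a,b,t).
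$$

Fix $(s,a,b)\in R$ and impose $x_1\geqslant s$ and $x_2\leqslant s$. This excludes the third type, since $a<b$, and retains $(s,a,b)$ and $(b,s,a)$. Again the third coordinates form $\{a,b\}$.

*Step 2: no $F\in\mathcal C$ acts on $\{a,b\}$ as the minimum or the maximum.* If $F$ acts as the minimum, monotonicity gives $F(a,t)=F(t,a)=a$ for all $t\in[a,b]$. Let $u,u',u''$ be the three shifts of a triple in $R$. In each position one of them has the entry $a$. Therefore $F(F(u,u'),u'')=(a,a,a)$ belongs to $R$, contrary to (3.2). The maximum is treated in the same way.

*Step 3: a second two-point set.* By Lemma 1 and Steps 1 and 2, a member of $\mathcal C$ acts on $\{a,b\}$ as the median. Applied to the three shifts of a triple in $\{a,b\}^3$, it gives a constant triple. Hence $R\cap\{a,b\}^3=\emptyset$, so every triple in $R$ has three distinct entries.

The middle values of these triples form a compact set $M\subseteq(a,b)$. Put $s=\min M$. The projection of $R$ on one coordinate is $\{a,b\}\cup M$. Intersecting it with $[a,s]$, we see that $\{a,s\}$ is definable. We apply Lemma 1 to this set.

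*Case 1°: some member of $\mathcal C$ acts on $\{a,s\}$ as the maximum or the median.* Then there is $G\in\mathcal C$ with

$$
G(a,s,s)=G(s,a,s)=G(s,s,a)=s.
$$

Each triple in $R$ has two entries which are at least $s$. Applying $G$ to its three shifts and using monotonicity, we obtain a triple in $R$ all of whose entries are at least $s$. This contradicts (3.2).

*Case 2°: some $F\in\mathcal C$ acts on $\{a,s\}$ as the minimum.* Take $u\in R$ with entries $a,s,b$ in some order, and let $u'$ be its shift. The sets $\{u_i,u_i'\}$, $i=1,2,3$, are $\{a,s\}$, $\{s,b\}$ and $\{a,b\}$. Both $F(u,u')$ and $F(u',u)$ belong to $R$ and have the entry $a$ in the position of $\{a,s\}$. They cannot have a second entry $a$, so $F(a,b)\neq a$ and $F(b,a)\neq a$. Since $F$ preserves $\{a,b\}$, it acts there as the maximum. This contradicts Step 2.

Consequently $a=b$. □

THEOREM 1. *A class without universal pairs has the symmetry property.*

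*Proof.* Let $\pi$ be a symmetry of a feasible problem $P$, with $\pi^3=\mathrm{id}$, and let $O_1,\dots,O_r$ be its three-element orbits. Let $X_l$ be the set of optimal solutions which are constant on each of $O_1,\dots,O_l$. These sets are invariant under $x\mapsto x\circ\pi$, and $X_0=\operatorname{Opt}P\neq\emptyset$.

If $X_{l-1}\neq\emptyset$ and $i\in O_l$, then the projection of $X_{l-1}$ on the tuple $(i,\pi i,\pi^2i)$ is cyclic, and it is definable by Proposition 1. By Proposition 3 it contains a constant triple, so $X_l\neq\emptyset$. Any point of $X_r$ is a $\pi$-invariant optimal solution. □

## 4. The measure of a cyclic downward set

Let $Q$ be a finite set, let $\mu\in\Delta(Q)$ have full support, and let $D\subseteq Q^n$. Choose all coordinates except the $l$-th independently according to $\mu$. The *influence* of coordinate $l$ on $D$ is the probability that the resulting section of $D$ is neither empty nor all of $Q$. We shall use the following theorem of Bourgain, Kahn, Kalai, Katznelson and Linial.

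THEOREM 2. ([6], Theorem 1). *There is an absolute constant $\kappa>0$ such that, for all $Q,\mu,n,D$ as above and $p=\mu^n(D)$, some coordinate has influence at least $\kappa\,p(1-p)(\log n)/n$.*

For $F:Q^n\to J$ and $\mu\in\Delta(Q)$, put

$$
\operatorname{osc}(F,\mu)=\mathbb E\,|F(U)-F(U')|,
$$

where $U,U'$ are independent with law $\mu^n$. The proof of the next proposition follows the method of [11]; see also [15] for larger alphabets.

PROPOSITION 4. *Let $Q\subset J$ be finite and nonempty, and let $F_n:Q^n\to J$ be increasing cyclic functions, where $n$ runs through a sequence tending to infinity. Let $\mu$ be a random point of $\Delta(Q)$ whose law is absolutely continuous with respect to Lebesgue measure on this simplex. Then*

$$
\mathbb E\operatorname{osc}(F_n,\mu)\to0. \tag{4.1}
$$

*Proof.* We may assume that $Q=\{q_0<\dots<q_m\}$ with $m\geqslant1$. Fix a measure $\nu$ of full support on $\{q_1,\dots,q_m\}$, and put $\mu_s=s\delta_{q_0}+(1-s)\nu$ for $0<s<1$.

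Let $D$ be a cyclic downward subset of $Q^n$, and let $p(s)=\mu_s^n(D)$. Denote by $D_l\subseteq Q$ the random section of $D$ in coordinate $l$. The product rule gives

$$
p'(s)=\sum_{l=1}^n\mathbb E\,[\delta_{q_0}(D_l)-\nu(D_l)].
$$

If $D_l$ is empty or equals $Q$, the expression in brackets vanishes. Otherwise $D_l$, being downward, contains $q_0$ and omits $q_m$, so the expression is at least $\nu(q_m)$. Since $D$ is cyclic, all coordinates have the same influence. Theorem 2 yields

$$
p'(s)\geqslant\kappa\,\nu(q_m)\,p(s)(1-p(s))\log n,
$$

whence

$$
\int_0^1p(s)(1-p(s))\,ds\leqslant\frac1{\kappa\,\nu(q_m)\log n}. \tag{4.2}
$$

The level sets $\{F_n\leqslant t\}$ are cyclic and downward. If $p_t(s)$ denotes their measure, then

$$
\operatorname{osc}(F_n,\mu_s)=2\int_0^1p_t(s)(1-p_t(s))\,dt.
$$

By (4.2), $\int_0^1\operatorname{osc}(F_n,\mu_s)\,ds\to0$ for every $\nu$ of full support. In the coordinates $(s,\nu)$, Lebesgue measure on $\Delta(Q)$ has a bounded density, proportional to $(1-s)^{m-1}$. By dominated convergence, $\operatorname{osc}(F_n,\cdot)\to0$ in $L^1(\Delta(Q))$, and hence in measure. These functions are bounded by 1, so their integrals against any fixed probability density tend to zero. □

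## 5. Duality: exactness of a linear relaxation

Let $P$ be a problem and let $Q_i\subset J$ $(i\in I)$ be finite nonempty sets. We use the letter $e$ for both the constraints and the objective terms of $P$, and write $S_e=(i_1,\dots,i_k)$ for the tuple on which $e$ acts. For a term, put $Y_e=Q_{i_1}\times\dots\times Q_{i_k}$. For a constraint $x_{S_e}\in A$, let $Y_e$ be the intersection of this product with $A$.

DEFINITION 4. A *fractional solution* $\lambda$ on $(Q_i)$ consists of measures $\mu_i\in\Delta(Q_i)$ and $\lambda_e\in\Delta(Y_e)$ such that the $l$-th marginal of $\lambda_e$ is $\mu_{i_l}$, for all $e$ and $l$. Its *value* is

$$
v(\lambda)=\sum_jw_j\int f_j\,d\lambda_j.
$$

The family $(Q_i)$ is *stable* if, for each $i\in I$ and $q\in Q_i$, some fractional solution on $(Q_i)$ has $\mu_i=\delta_q$. A class is *exact* if $\operatorname{val}P\leqslant v(\lambda)$ for every problem $P$ and every fractional solution $\lambda$ on a stable family.

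The fractional solutions form a polytope on which the value is linear. Exactness includes the assertion that a problem with a stable family is feasible. The feasible point need not have its coordinates in the sets $Q_i$.

THEOREM 3. *A class with the symmetry property is exact.*

*Proof.* Let $\lambda^0$ be a fractional solution of $P$ on a stable family $(Q_i)$. We first perturb it so that Proposition 4 applies to every marginal. For each pair $(i,q)$ with $q\in Q_i$, choose a fractional solution $\lambda^{i,q}$ with $\mu_i=\delta_q$. Fix $0<\eta<1$. Let $\alpha$ be uniformly distributed in the simplex indexed by these pairs, and put

$$
\lambda^\alpha=(1-\eta)\lambda^0+\eta\sum_{i,q}\alpha_{i,q}\lambda^{i,q}. \tag{5.1}
$$

For each $i$, the image of the affine map $\alpha\mapsto\mu_i^\alpha$ is $(1-\eta)\mu_i^0+\eta\Delta(Q_i)$, which has full dimension in $\Delta(Q_i)$. Hence $\mu_i^\alpha$ has an absolutely continuous law.

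For $n=3^h$ we construct an auxiliary problem $P_n$ of the same class. Its variables are the values $F_i(u)$, where $i\in I$ and $u\in Q_i^n$. For $y=(y^1,\dots,y^n)\in Y_e^n$, write

$$
F[e,y]=\big(F_{i_l}(y^1_l,\dots,y^n_l)\big)_{l=1}^k.
$$

The constraints of $P_n$ are

- $F_i(u)\leqslant F_i(u')$ whenever $u\leqslant u'$;
- $F[e,y]\in A$ for each constraint $x_{S_e}\in A$ of $P$ and each $y\in Y_e^n$.

Let $Z_e$ be a random element of $Y_e^n$ whose $n$ components, conditionally on $\alpha$, are independent with law $\lambda_e^\alpha$. The objective of $P_n$ is

$$
V(F)=\sum_jw_j\,\mathbb E\,f_j(F[j,Z_j]), \tag{5.2}
$$

where the expectation is also over $\alpha$. Each $Z_j$ takes finitely many values, so this is an objective of the kind allowed in Definition 1.

The choice $F_i(u)=u_1$ is feasible and has objective value $\mathbb E\,v(\lambda^\alpha)$. Shifting all the arguments $u$ permutes the constraints and does not change (5.2). By Proposition 2, $P_n$ has a feasible solution consisting of increasing cyclic functions $F_i^n$, such that

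$$
V(F^n)\leqslant\mathbb E\,v(\lambda^\alpha). \tag{5.3}
$$

These functions do not depend on the value taken by $\alpha$.

Define a random point $x^n\in J^I$ by

$$
x_i^n=\int F_i^n\,d(\mu_i^\alpha)^n.
$$

Conditionally on $\alpha$, the argument of $F^n_{i_l}$ in $F^n[e,Z_e]$ has law $(\mu_{i_l}^\alpha)^n$. By Jensen's inequality and Proposition 4,

$$
\mathbb E\,\big\|F^n[e,Z_e]-x^n_{S_e}\big\|
\leqslant\sum_{l=1}^k\mathbb E\operatorname{osc}(F^n_{i_l},\mu_{i_l}^\alpha)\to0. \tag{5.4}
$$

For each constraint $x_{S_e}\in A$, this gives $\mathbb E\operatorname{dist}(x^n_{S_e},A)\to0$. Since the $f_j$ are bounded and uniformly continuous, (5.3) and (5.4) also give

$$
\limsup_n\mathbb E\,v(x^n)\leqslant\mathbb E\,v(\lambda^\alpha).
$$

Take a weak limit of a subsequence of the laws of $x^n$ on the compact cube $J^I$. It is concentrated on the feasible set of $P$, and the integral of $v$ with respect to it is at most $\mathbb E\,v(\lambda^\alpha)$. Thus $\operatorname{val}P\leqslant\mathbb E\,v(\lambda^\alpha)$. Letting $\eta\to0$ in (5.1), we obtain $\operatorname{val}P\leqslant v(\lambda^0)$. □

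For the converse we use a standard inconsistent system of parity equations.

PROPOSITION 5. *A class with a universal pair is not exact.*

*Proof.* Let $a<b$ be universal. Attach a variable with values in $\{a,b\}$ to each edge of the complete graph on four vertices. Require the number of incident edges with value $b$ to be odd at one vertex and even at the other three. This system has no solution, because every edge is counted twice. The condition at a vertex $t$ is defined by a problem $P_t$, and the glued problem $P$ satisfies

$$
\operatorname{val}P>\sum_t\operatorname{val}P_t. \tag{5.5}
$$

For each $t$ and each of the four triples allowed at $t$, fix an optimal solution of $P_t$ which produces that triple. For a variable of $P_t$, let $Q_i$ be the set of its values in these four solutions. For an edge variable, let $Q_i=\{a,b\}$.

Choose a vertex and a triple allowed there. Give its three edges the corresponding unit masses, and give the other edges the uniform measure. At each other vertex, exactly two allowed triples agree with the fixed incident edge, and their average has uniform marginals on the two remaining edges. Replacing all these triples by the chosen optimal solutions, we obtain a fractional solution of $P$ with value $\sum_t\operatorname{val}P_t$.

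Every $\delta_q$ with $q\in Q_i$ occurs as $\mu_i$ in one of these fractional solutions. Thus the family is stable, and (5.5) shows that the class is not exact. □

## 6. Characterization of exact classes by a convexity property

DEFINITION 5. A *cyclic mean* is an increasing cyclic function $c:J^3\to J$ with $c(t,t,t)=t$ for all $t$. We denote by $\mathcal M(\Gamma)$ the set of cyclic means which preserve every member of $\Gamma$.

The set $\mathcal M(\Gamma)$ is compact for pointwise convergence, since the members of $\Gamma$ are closed.

THEOREM 4. *For a class $(\Gamma,\mathcal F)$ as in Definition 1, the following four conditions are equivalent:*

1°. *The class has the symmetry property.*

2°. *The class is exact.*

3°. *The class has no universal pair.*

4°. *The set $\mathcal M(\Gamma)$ is nonempty and carries a Radon probability measure $\omega$ such that*

$$
\int f(c(x,y,z))\,d\omega(c)\leqslant\frac{f(x)+f(y)+f(z)}3 \tag{6.1}
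$$

*for every $f\in\mathcal F$ and all $x,y,z$ in its domain.*

*Proof.* The implications 1° ⇒ 2° ⇒ 3° ⇒ 1° are Theorem 3, Proposition 5 and Theorem 1.

4° ⇒ 1°. Let $x$ be an optimal solution of a problem with a symmetry $\pi$, where $\pi^3=\mathrm{id}$. For each $c\in\mathcal M(\Gamma)$, the point $c(x,x\circ\pi,x\circ\pi^2)$ is feasible and $\pi$-invariant. By (6.1), the average objective value of these points is at most $v(x)$, so one of them is optimal.

1° ⇒ 4°. Consider a function of the form

$$
H(c)=\sum_jw_jf_j(c(x^j,y^j,z^j))-m,\qquad
m=\sum_jw_j\frac{f_j(x^j)+f_j(y^j)+f_j(z^j)}3,
$$

where the sum is finite, possibly empty, $w_j\geqslant0$ and $f_j\in\mathcal F$. Regard the values $c(u)$, $u\in J^3$, as variables. Average each term of the first sum over the three cyclic orders of $(x^j,y^j,z^j)$. We obtain a shift-invariant objective $V$ which equals $H+m$ on cyclic functions and takes the value $m$ at $c(u)=u_1$.

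Any finite set of the conditions

$$
c(x,y,z)\in A\qquad(A\in\Gamma,\ x,y,z\in A)
$$

can be enlarged to a finite shift-invariant set. With the objective $V$, it forms a symmetric problem for which $c(u)=u_1$ is feasible. By 1°, it has an invariant solution with $V\leqslant m$. Setting the unused variables equal to zero extends this solution to a cyclic function on $J^3$.

By compactness of $J^{J^3}$, some cyclic function satisfies all the conditions and has $V\leqslant m$. It preserves the comparison and the intervals, so it belongs to $\mathcal M(\Gamma)$.

Thus $\mathcal M(\Gamma)\neq\emptyset$, and the convex cone of the functions $H$ does not meet the open cone of strictly positive functions in $C(\mathcal M(\Gamma))$. The separation theorem and the Riesz representation theorem give a probability measure $\omega$ with $\int H\,d\omega\leqslant0$ for all $H$. This is (6.1). □

COROLLARY 1. *If every feasible problem of a class has a connected set of optimal solutions, then the class is exact.*

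*Proof.* All definable sets are connected, so 3° holds. □

REMARK 1. (a) For $\Gamma=\Gamma(\mathcal G)$ and $\mathcal F=\emptyset$, condition 4° says that some cyclic mean satisfies (1.3).

(b) For convex sets and functions, take $\omega$ concentrated at the arithmetic mean. For downward sets and increasing functions, take the minimum. For sublattices and submodular functions, give weight $1/3$ to each of the minimum, the median and the maximum.

(c) Different structures can act on different parts of $J$. For example, let

$$
c(s,t,u)=\tfrac13\big(\min(s,\tfrac12)+\min(t,\tfrac12)+\min(u,\tfrac12)\big)+\big(\min(s,t,u)-\tfrac12\big)^+ .
$$

This cyclic mean preserves both convex constraints on the quantities $\min(x_i,\frac12)$ and constraints on the quantities $\max(x_i,\frac12)$ which are closed under the minimum.

(d) The number three and the stability requirement are both needed. The functions $\min(s,t)$ and $-\max(s,t)$ satisfy (1.3) with the median. They express the constraint $\{x_i,x_j\}=\{0,1\}$, which has no solution invariant under the transposition of $i$ and $j$. Imposed on all pairs among three variables, this constraint gives an infeasible problem which has a fractional solution with uniform marginals on $\{0,1\}$.

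## 7. The dichotomy

We return to the problems (1.1). Inputs have rational data written in binary and satisfy $\sum_jw_j\leqslant1$. The symmetry property refers, as before, to problems with real data.

THEOREM 5. *Let $\mathcal F$ and $\mathcal G$ be finite families of continuous functions on cubes.*

(a) *If $(\Gamma(\mathcal G),\mathcal F)$ has the symmetry property, then for each rational $\varepsilon>0$ there is a polynomial-time algorithm which computes an $\varepsilon$-value of any problem (1.1).*

(b) *Suppose, in addition, that the functions are Lipschitz and can be evaluated at rational points, with error at most $\varepsilon$, in time polynomial in the length of the argument and $1/\varepsilon$. Then the running time is polynomial in the input length and $1/\varepsilon$. Within such a bound one can also find, for feasible $P$, a feasible point $x$ of $P^\varepsilon$ with $v(x)\leqslant\operatorname{val}P+\varepsilon$.*

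(c) *If the symmetry property fails, then there is a rational $\varepsilon>0$ for which it is NP-hard, given $P$ and a rational $\beta_0$, to distinguish between*

$$
\operatorname{val}P\leqslant\beta_0\qquad\text{and}\qquad\operatorname{val}P^\varepsilon>\beta_0+\varepsilon. \tag{7.1}
$$

*In particular, computing an $\varepsilon$-value is NP-hard.*

*Proof.* (a) Choose a rational $\delta>0$ such that each function of $\mathcal F\cup\mathcal G$ changes by at most $\varepsilon/4$ between points at distance at most $\delta$. Let $\tilde f,\tilde g$ be rational-valued approximations with error at most $\varepsilon/4$. For fixed $\varepsilon$ they can be read from a finite table.

Let $Q$ consist of $0$, $1$, the multiples of $\delta$ in $J$ and all the endpoints $a_i,b_i$. Rounding down to $Q$ moves each coordinate by at most $\delta$ and preserves bounds and comparisons.

For a constraint $g\leqslant r$, call a tuple $y$ with entries in $Q$ *admitted* if $\tilde g(y)\leqslant r+\varepsilon/2$. For bounds and comparisons, admit the tuples which satisfy them. Every rounded feasible point of $P$ uses only admitted tuples, and every admitted tuple satisfies the corresponding constraint of $P^\varepsilon$. Below, fractional solutions are required to use only admitted tuples in the constraints.

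Start with $Q_i=Q$ for all $i$. As long as there are $i$ and $q\in Q_i$ such that no fractional solution on the current sets has $\mu_i=\delta_q$, delete $q$ from $Q_i$. Each test is a linear program of polynomial size, because the functions have boundedly many arguments. There are at most $|I||Q|$ deletions.

A rounded feasible point of $P$ gives a fractional solution made of unit masses, so none of its coordinates is ever deleted. If some $Q_i$ becomes empty, then $P$ is infeasible and we return $+\infty$.

Otherwise the final family is stable for $P^\varepsilon$. Compute the minimum $L$ of $\sum_jw_j\int\tilde f_j\,d\lambda_j$ over the fractional solutions. Theorem 3 gives $\operatorname{val}P^\varepsilon\leqslant L+\varepsilon/4$. Rounding an optimal solution of $P$, if there is one, gives $L\leqslant\operatorname{val}P+\varepsilon/2$. Hence $L+\varepsilon/4$ is an $\varepsilon$-value.

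(b) Now $\delta$ can be taken proportional to $\varepsilon$, which proves the first assertion. To find a point, let $I=\{1,\dots,N\}$ and $\varepsilon'=\varepsilon/(2N+1)$, and let $Q$ be the set used in (a) for $P$ and $\varepsilon'$. Start with $P_0=P$ and an $\varepsilon'$-value $\beta_0\leqslant\operatorname{val}P+\varepsilon'$.

Suppose that $P_i$ has its first $i$ variables fixed at points of $Q$ and has a finite $\varepsilon'$-value $\beta_i$. Round an optimal solution of $P_i^{\varepsilon'}$. This shows that, for some $q\in Q$, the problem $P_i^{2\varepsilon'}$ with the additional constraint $x_{i+1}=q$ has value at most $\beta_i+\varepsilon'$. Compute an $\varepsilon'$-value of this problem for every $q\in Q\cap[a_{i+1},b_{i+1}]$, and let $P_{i+1}$ be one with the smallest output $\beta_{i+1}$. Then $\beta_{i+1}\leqslant\beta_i+2\varepsilon'$.

After $N$ steps all variables are fixed. The resulting point is feasible for $P_N^{\varepsilon'}$, hence for $P^\varepsilon$, and its value is at most $\beta_N\leqslant\operatorname{val}P+\varepsilon$.

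(c) By Theorem 1 there is a universal pair $a<b$. Read $a$ as false and $b$ as true. For each of the eight sign patterns $\tau$ of a clause with three literals, choose a problem $P_\tau$ defining the set $K_\tau\subseteq\{a,b\}^3$ of satisfying triples. Scale its objective $v_\tau$ so that the weights sum to at most 1, and put $m_\tau=\operatorname{val}P_\tau$.

Let $X_\tau(\eta)$ be the feasible set obtained by raising the right hand sides by $\eta$ and widening the intervals by $\eta$ on each side, within $J$. These compact sets decrease to the feasible set of $P_\tau$ as $\eta\downarrow0$. By compactness we can choose first $\gamma>0$ and then $0<\eta\leqslant\gamma$ such that, for all $\tau$,

- if $x\in X_\tau(\gamma)$ and $v_\tau(x)\leqslant m_\tau+\gamma$, then the distinguished triple of $x$ is at distance less than $(b-a)/2$ from $K_\tau$;
- $v_\tau\geqslant m_\tau-\gamma/100$ on $X_\tau(\eta)$.

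Move all right hand sides and endpoints outwards, by at most $\eta/2$, to rational values. Lower the weights to rational values so that the objective changes by at most $\gamma/100$ on the whole cube. Call the resulting problems $P'_\tau$, and fix a positive rational $\varepsilon\leqslant\min(\eta/2,\gamma/100)$.

By a theorem of Håstad [13], it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least one tenth of the clauses. Given a formula, glue one copy of the appropriate $P'_\tau$ for each clause, and divide the objective by the number of clauses. Let $P$ be the resulting problem and $\bar m$ the average of the corresponding numbers $m_\tau$.

If the formula is satisfiable, then $\operatorname{val}P\leqslant\bar m+\gamma/100$.

In the other case, take any feasible point of $P^\varepsilon$, and call a variable of the formula true if its value exceeds $(a+b)/2$. Every copy has objective value at least $m_\tau-2\gamma/100$. A copy whose clause is violated has value at least $m_\tau+\gamma-\gamma/100$. Therefore

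$$
\operatorname{val}P^\varepsilon\geqslant\bar m-\frac{2\gamma}{100}+\frac{\gamma}{10}=\bar m+\frac{8\gamma}{100}.
$$

Fix rational numbers $m'_\tau\in[m_\tau+\gamma/100,\,m_\tau+2\gamma/100]$, and let $\beta_0$ be their average over the clauses. The two cases give the two alternatives in (7.1). By (1.2), comparing an $\varepsilon$-value with $\beta_0+\varepsilon$ distinguishes them. □

REMARK 2. (a) In the exact case, the algorithm gives verifiable conditions for a global minimum. Let $Y_e$ now denote the tuples available to $e$ after the deletions. Put $\varphi_e=w_e\tilde f_e$ for a term and $\varphi_e=0$ for a constraint. Linear programming duality gives

$$
L=\max_p\sum_e\min_{y\in Y_e}\Big(\varphi_e(y)+\sum_lp_{e,l}(y_l)\Big), \tag{7.2}
$$

where the $p_{e,l}$ are functions of one variable, and those attached to the same index $i$ sum to zero on $Q_i$. Each deletion has a certificate by Farkas' lemma. Together these give a proof of polynomial size that $\operatorname{val}P\geqslant L-\varepsilon/2$.

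By compactness, $\operatorname{val}P^\varepsilon\to\operatorname{val}P$ as $\varepsilon\downarrow0$. Hence a feasible point $x^0$ is a global minimizer if and only if these certified lower bounds tend to $v(x^0)$.

(b) In the other case, and for the $\varepsilon$ of Theorem 5(c), no comparable conditions exist unless $\mathrm{NP}=\mathrm{coNP}$. Indeed, suppose that the inequality $\operatorname{val}P>\beta_0$ had a proof of polynomial length, checkable in polynomial time, whenever $\operatorname{val}P^\varepsilon>\beta_0+\varepsilon$. The reduction would then put unsatisfiability in NP.

## 8. Connections with monotonic optimization and best approximation

Call the pair $(\mathcal G,\mathcal F)$ *monotonic* if every $f\in\mathcal F$ is increasing and every $g\in\mathcal G$ is either increasing or decreasing. Apart from comparisons, the constraints in (1.1) then describe downward and upward sets, provided that we split each interval constraint into its two bounds. After the substitution $x_i\mapsto1-x_i$, this covers also the maximization of an increasing objective, as in [23].

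PROPOSITION 6. *Let $(\mathcal G,\mathcal F)$ be a monotonic pair of finite families. From each problem $P$ of the form (1.1) one can construct, in polynomial time, a problem $\hat P$ without comparisons and with the same objective, such that*

$$
\operatorname{val}\hat P^{\,\varepsilon}=\operatorname{val}P^\varepsilon\qquad(\varepsilon\geqslant0). \tag{8.1}
$$

*Moreover, if the symmetry property holds for problems without comparisons, then it holds for all problems.*

*Proof.* Write $i\preceq j$ if $i=j$ or $P$ contains a chain of comparisons leading from $x_i$ up to $x_j$. Extend this relation to tuples coordinatewise. To obtain $\hat P$, delete the comparisons, keep the downward constraints, and replace each upward constraint $x_S\in A$ by all the constraints $x_{S'}\in A$ with $S\preceq S'$. The tuples have bounded length, so there are polynomially many new constraints.

Every feasible point of $P$ is feasible for $\hat P$. Conversely, let $y$ be feasible for $\hat P$, and put

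$$
x_i=\min\{y_j:i\preceq j\}. \tag{8.2}
$$

Then $x$ satisfies the comparisons. Since $x\leqslant y$, it satisfies the downward constraints and $v(x)\leqslant v(y)$. It satisfies the upward constraints because each $x_S$ equals $y_{S'}$ for some $S'\succeq S$. The same argument applies after raising the right hand sides, which proves (8.1).

Finally, let $\pi$ be a symmetry of a feasible $P$ with $\pi^3=\mathrm{id}$. Add to $P$ the images of its constraints under $\pi$ and $\pi^2$, which does not change the feasible set. Then $\preceq$ is invariant under $\pi$, and $\pi$ is a symmetry of $\hat P$. Formula (8.2) takes an invariant optimal solution of $\hat P$ to an invariant optimal solution of $P$. □

THEOREM 6. *Let $(\mathcal G,\mathcal F)$ be a monotonic pair of finite families of continuous functions, and consider the problems (1.1) without comparisons. If they have the symmetry property, then for each rational $\varepsilon>0$ their $\varepsilon$-values can be computed in polynomial time. Otherwise, for some $\varepsilon>0$, it is NP-hard to distinguish the alternatives (7.1) for these problems, and hence to compute their $\varepsilon$-values. The first case occurs if and only if $(\Gamma(\mathcal G),\mathcal F)$ satisfies condition 4° of Theorem 4.*

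*Proof.* By Proposition 6, the symmetry property is the same with and without comparisons. Apply Theorems 4 and 5, and use (8.1) to remove the comparisons from the problems constructed in Theorem 5(c). □

For a nonempty closed set $A\subseteq\mathbb R^k$, let $d_A$ be the distance to $A$ in the max-norm. If $A$ is downward, then $d_A$ is continuous and increasing ([19], Theorem 5). By reflection, it is decreasing if $A$ is upward. We thus obtain a classification of problems of simultaneous approximation by sets of both kinds.

COROLLARY 2. *Let $\mathcal A$ be a finite family of nonempty closed sets, each downward or upward in some $\mathbb R^k$. Consider the systems, with rational data,*

$$
d_{A_t}(x_{S_t})\leqslant r_t\quad(A_t\in\mathcal A),\qquad x_i\in[a_i,b_i]\subseteq J. \tag{8.3}
$$

*If one cyclic mean satisfies (1.3) for the restrictions of all the functions $d_A$, $A\in\mathcal A$, to the unit cubes, then for each $\varepsilon>0$ one can distinguish in polynomial time the solvable systems from those which remain unsolvable when every $r_t$ is raised by $\varepsilon$. Otherwise this is NP-hard for some $\varepsilon>0$.*

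*Proof.* Apply Theorem 6 with $\mathcal F=\emptyset$, so that all optimal values are $0$ or $+\infty$, and use Remark 1(a). □

When all the sets are downward, as in [19], the minimum is such a mean. Corollary 2 determines, if $\mathrm P\neq\mathrm{NP}$, exactly which finite families of upward sets can be added without losing the efficient approximate solution of (8.3).

## References

1. Barto, L. and Kozik, M. (2012), Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem, *Logical Methods in Computer Science* 8(1).
2. Bodirsky, M., Jonsson, P. and von Oertzen, T. (2012), Essential convexity and complexity of semi-algebraic constraints, *Logical Methods in Computer Science* 8(4).
3. Bodirsky, M. and Mamino, M. (2018), Tropically convex constraint satisfaction, *Theory of Computing Systems* 62: 481–509.
4. Bodirsky, M. and Mamino, M. (2018), A polynomial-time algorithm for median-closed semilinear constraints, arXiv:1808.10068.
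5. Bodirsky, M., Mamino, M. and Viola, C. (2019), Piecewise linear valued CSPs solvable by linear programming relaxation, arXiv:1912.09298.
6. Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y. and Linial, N. (1992), The influence of variables in product spaces, *Israel Journal of Mathematics* 77: 55–64.
7. Brakensiek, J. and Guruswami, V. (2019), An algorithmic blend of LPs and ring equations for promise CSPs, In: *Proceedings of SODA 2019*, 436–455.
8. Brakensiek, J., Guruswami, V. and Sandeep, S. (2023), Conditional dichotomy of Boolean ordered promise CSPs, *TheoretiCS* 2.
9. Bulatov, A. A. (2017), A dichotomy theorem for nonuniform CSPs, In: *Proceedings of FOCS 2017*, 319–330.
10. Ciardo, L. and Živný, S. (2023), CLAP: a new algorithm for promise CSPs, *SIAM Journal on Computing* 52: 1–37.
11. Friedgut, E. and Kalai, G. (1996), Every monotone graph property has a sharp threshold, *Proceedings of the American Mathematical Society* 124: 2993–3002.
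12. Geiger, D. (1968), Closed systems of functions and predicates, *Pacific Journal of Mathematics* 27: 95–100.
13. Håstad, J. (2001), Some optimal inapproximability results, *Journal of the ACM* 48: 798–859.
14. Jonsson, P. and Thapper, J. (2016), Constraint satisfaction and semilinear expansions of addition over the rationals and the reals, *Journal of Computer and System Sciences* 82: 912–928.
15. Kalai, G. and Mossel, E. (2015), Sharp thresholds for monotone non-Boolean functions and social choice theory, *Mathematics of Operations Research* 40: 915–925.
16. Kolmogorov, V., Krokhin, A. and Rolínek, M. (2017), The complexity of general-valued CSPs, *SIAM Journal on Computing* 46: 1087–1110.
17. Kolmogorov, V., Thapper, J. and Živný, S. (2015), The power of linear programming for general-valued CSPs, *SIAM Journal on Computing* 44: 1–36.
18. Kozik, M. and Ochremiak, J. (2015), Algebraic properties of valued constraint satisfaction problem, In: *Proceedings of ICALP 2015*, 846–858.
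19. Martínez-Legaz, J.-E., Rubinov, A. M. and Singer, I. (2002), Downward sets and their separation and approximation properties, *Journal of Global Optimization* 23: 111–137.
20. Post, E. L. (1941), *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, Princeton.
21. Schaefer, T. J. (1978), The complexity of satisfiability problems, In: *Proceedings of STOC 1978*, 216–226.
22. Thapper, J. and Živný, S. (2017), The power of Sherali–Adams relaxations for general-valued CSPs, *SIAM Journal on Computing* 46: 1241–1279.
23. Tuy, H. (2000), Monotonic optimization: problems and solution approaches, *SIAM Journal on Optimization* 11: 464–494.
24. Waterhouse, W. C. (1983), Do symmetric problems have symmetric solutions?, *American Mathematical Monthly* 90: 378–387.
25. Zhuk, D. (2020), A proof of the CSP dichotomy conjecture, *Journal of the ACM* 67(5), Article 30.
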